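# Sigmoid Approximation and Debiased Inference for Combinatorial Experiments: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye et al. (2025) show that a population of $K$ user types, each responding to $m$ binary treatments through a scaled sigmoid with unrestricted parameters, can reproduce any average outcome function with root-mean-square error $O(K^{-1/2})$. The constant depends on the function and on $m$. We derive this theorem from a short linear independence lemma, without integrals, random sampling, or step functions. The proof improves the constant, uses no intercept, and gives zero error when $K\ge 2^m$. We also give a direct proof of their asymptotic normality theorem. It assumes a correctly specified smooth link, known assignment probabilities, bounded outcomes and parameters, uniformly invertible design matrices, balanced folds, positive variance, and a first-stage error of order $o_p(n^{-1/4})$.

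*Key words:* Universal Approximation, Sigmoid Link, Double Machine Learning, Combinatorial Experiments

## 1. Introduction

A platform that runs $m$ A/B tests at once must choose among $2^m$ treatment combinations, and it can try only a few. The debiased deep learning (DeDL) framework of Ye et al. (2025) fills in the others with a model. Each user's expected outcome is a scaled sigmoid of the treatment vector, with parameters that depend on the user's features.

Two theorems support this approach. Their Theorem 1, the new result highlighted in their introduction, says that the average response of $K$ user types can approximate any outcome function at the rate $K^{-1/2}$. Their Theorem 2 says that the debiased estimators are asymptotically normal. The first is proved through an integral representation and a sampling argument. The second is deduced from a general theorem of Farrell et al. (2020).

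We ask: *How much of this machinery do the two theorems need?* The approximation theorem is our main target, and we prove the inference theorem as well.

**Approximation by linear algebra.** Every function on $\{0,\dots,N-1\}$ is exactly a linear combination of $N$ dilated sigmoids. This follows from $1/(1+x)=1-x+O(x^2)$. Reading the treatment vector as a binary integer then proves the approximation theorem as originally stated. Applying the same fact to the large Fourier terms gives a constant that improves on the one in the original proof.

**Inference by a Taylor expansion.** When the assignment probabilities are known, the conditional mean of the debiasing term equals the linear term of a Taylor expansion *around the estimate*, up to a quadratic error. Under the boundedness, invertibility, and rate hypotheses of Ye et al., normality then follows from Markov's inequality and the central limit theorem. We make explicit that the folds must be balanced and the variance positive.

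Section 2 discusses earlier arguments, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs, which use no result of the papers cited.

## 2. Literature Review

**Approximation rates for shallow networks.** The proof of Ye et al. is of the type introduced by Barron (1993). It expands the target in Fourier characters and writes each character as an integral of step functions. It then samples $K$ steps at random, bounds the variance, and replaces the steps by steep sigmoids.

The closest earlier work, and the simplest earlier route we know to a Fourier-type constant, is Kůrková et al. (1998). They obtain square-root rates on the Boolean cube by building parities from step units and truncating an orthonormal expansion. The plan of our Theorem 1(b), to represent each parity and keep the large terms, is theirs. For sigmoids, their route needs a step-function construction, a truncation estimate, and a passage to steep sigmoids with its own error. Our lemma replaces the first and third of these by one exact statement. Our truncation estimate is a weighted Stechkin inequality (cf. Rauhut and Ward 2016), which we prove with a single threshold.

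**Representation on finite sets.** Lin et al. (2017) observe that a product of bits is a limit of sigmoids, so that $2^m$ units approximate any function on the cube. This also gives a short proof of the rate, with a constant exponential in $m$. It relies on a monomial expansion, intercepts, and slopes tending to infinity, none of which we use.

Interpolation of $N$ values by $N$ units through linear independence is classical (Ito 1996, Pinkus 1999). The independence that we need is a special case of a lemma of Sussmann (1992). We claim neither fact as new. Our observation is that the case of integer arguments has an immediate proof and is enough for the whole approximation theorem.

**Double machine learning.** Chernozhukov et al. (2018) develop cross-fitted inference with orthogonal scores. Farrell et al. (2020) derive the score used here, for general smooth losses, with the conditional Hessian as a second nuisance function. Conditioning on the training folds and separating bias from variance is standard (see Kennedy 2022), and we follow that scheme. The saving in the present model is that the design matrix is a known function of the fitted parameter. We can therefore bound the bias directly, with no pathwise derivative and no derivative of a matrix inverse.

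## 3. The DeDL Guarantees

### 3.1. The Setup

Fix $m\ge1$ and let $\mathcal T=\{0,1\}^m$. A user has features $\boldsymbol X$, treatment $\boldsymbol T\in\mathcal T$, and outcome $Y$. The model is
$$
\mathbb E[Y\mid \boldsymbol X,\boldsymbol T]=G(\boldsymbol\theta^*(\boldsymbol X),\boldsymbol T), \tag{1}
$$
where the link $G$ is known and the function $\boldsymbol\theta^*$ is not. With $\sigma(z)=1/(1+e^{-z})$, the link that Ye et al. call *Generalized Sigmoid Form II* is
$$
G(\boldsymbol\theta,\boldsymbol t)=\theta_{m+1}\,\sigma(\theta_0+\theta_1t_1+\dots+\theta_mt_m). \tag{2}
$$
Their *Form I* is the case $\theta_0=0$.

For $f:\mathcal T\to\mathbb R$, write $\|f\|^2=2^{-m}\sum_{\boldsymbol t}f(\boldsymbol t)^2$. The parities $\chi_{\boldsymbol w}(\boldsymbol t)=(-1)^{\boldsymbol w'\boldsymbol t}$, $\boldsymbol w\in\mathcal T$, form an orthonormal basis for this norm. Let $\hat f(\boldsymbol w)$ be the coefficients of $f$ in this basis, and put
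$$
N_{\boldsymbol w}=1+w_1+\dots+w_m,\qquad B(f)=\sum_{\boldsymbol w\in\mathcal T}|\hat f(\boldsymbol w)|\sqrt{N_{\boldsymbol w}}.
$$
For vectors and matrices, $|\cdot|$ denotes the Euclidean norm and the operator norm.

### 3.2. The Link Function: Universal Approximation

**THEOREM 1 (Universal Approximation).** *Let $G$ be the link (2). Let $\boldsymbol X$ take $K\ge1$ distinct values $\boldsymbol x_1,\dots,\boldsymbol x_K$ with positive probabilities $p(1),\dots,p(K)$. For $f:\mathcal T\to\mathbb R$ and a feature mapping $\boldsymbol\theta:\{\boldsymbol x_1,\dots,\boldsymbol x_K\}\to\mathbb R^{m+2}$, define*
$$
\operatorname{err}(\boldsymbol\theta)=\big\|f-\mathbb E[G(\boldsymbol\theta(\boldsymbol X),\cdot)]\big\|.
$$
*Each of the following holds for some feature mapping with $\theta_0\equiv0$.*

*(a) $\operatorname{err}(\boldsymbol\theta)\le 2^{m/2}\|f\|/\sqrt K$, and $\operatorname{err}(\boldsymbol\theta)=0$ if $K\ge2^m$.*

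*(b) $\operatorname{err}(\boldsymbol\theta)\le B(f)/\sqrt K$.*

The proof is in Appendix A.1. We make three comments.

First, part (a) already gives Theorem 1 of Ye et al., whose constant may depend on $f$ and $m$. Part (b) shows that we also keep the finer bound inside their proof. That proof bounds the squared error by a multiple of $(\max\{f(\boldsymbol 0)^2,C_{f,m}^2\}+1)/K$, where
$$
C_{f,m}=\sqrt m\sum_{\boldsymbol w}|\hat f(\boldsymbol w)|\sqrt{N_{\boldsymbol w}-1}.
$$
We have $\hat f(\boldsymbol 0)=f(\boldsymbol 0)-\sum_{\boldsymbol w\ne\boldsymbol 0}\hat f(\boldsymbol w)$, and $1+\sqrt N\le(1+\sqrt2)\sqrt{N-1}$ for $N\ge2$. Hence
$$
B(f)\le|f(\boldsymbol 0)|+\sum_{\boldsymbol w\ne\boldsymbol 0}|\hat f(\boldsymbol w)|\big(1+\sqrt{N_{\boldsymbol w}}\big)\le|f(\boldsymbol 0)|+(1+\sqrt2)\frac{C_{f,m}}{\sqrt m}.
$$
Thus part (b) removes the factor $\sqrt m$ from their Fourier term.

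Second, Ye et al. suggest that the intercept $\theta_0$ is important for this expressive power. Theorem 1 shows that Form I has the same guarantee.

Third, this is an existence theorem, like the original. It does not bound the parameters or say that they can be learned from data.

### 3.3. Estimation and Inference: Asymptotic Normality

We now allow a general link $G:\mathbb R^d\times\mathcal T\to\mathbb R$, with gradient $G_{\boldsymbol\theta}$ in its first argument. The assignment probabilities $\nu(\boldsymbol t\mid\boldsymbol x)=\mathbb P[\boldsymbol T=\boldsymbol t\mid\boldsymbol X=\boldsymbol x]$ are known. To compare treatments $\boldsymbol a,\boldsymbol b\in\mathcal T$, define, for $\boldsymbol v\in\mathbb R^d$ and $\boldsymbol z=(y,\boldsymbol x,\boldsymbol t)$,
$$
\begin{aligned}
H(\boldsymbol v)&=G(\boldsymbol v,\boldsymbol a)-G(\boldsymbol v,\boldsymbol b),\\
\boldsymbol\Lambda(\boldsymbol v,\boldsymbol x)&=2\sum_{\boldsymbol t\in\mathcal T}\nu(\boldsymbol t\mid\boldsymbol x)\,G_{\boldsymbol\theta}(\boldsymbol v,\boldsymbol t)G_{\boldsymbol\theta}(\boldsymbol v,\boldsymbol t)',\\
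\alpha(\boldsymbol v,\boldsymbol x,\boldsymbol t)&=2H_{\boldsymbol\theta}(\boldsymbol v)'\boldsymbol\Lambda(\boldsymbol v,\boldsymbol x)^{-1}G_{\boldsymbol\theta}(\boldsymbol v,\boldsymbol t),\\
\psi(\boldsymbol z,\boldsymbol v)&=H(\boldsymbol v)+\alpha(\boldsymbol v,\boldsymbol x,\boldsymbol t)\big(y-G(\boldsymbol v,\boldsymbol t)\big).
\end{aligned}
$$
The last line is the score in equation (5) of Ye et al. The target and the variance are
$$
\Delta(\boldsymbol a,\boldsymbol b)=\mathbb E[H(\boldsymbol\theta^*(\boldsymbol X))],\qquad \Psi(\boldsymbol a,\boldsymbol b)=\operatorname{Var}\psi(\boldsymbol Z,\boldsymbol\theta^*(\boldsymbol X)),
$$
where $\boldsymbol Z=(Y,\boldsymbol X,\boldsymbol T)$.

Split $n$ i.i.d. copies $\boldsymbol Z_i$, independently of their values, into a fixed number $S\ge2$ of folds of sizes $n_1,\dots,n_S$. Fit $\hat{\boldsymbol\theta}_s$ on the data outside fold $s$. For $i$ in fold $s$, put $\hat\psi_i=\psi(\boldsymbol Z_i,\hat{\boldsymbol\theta}_s(\boldsymbol X_i))$. With $\mathbb E_s$ denoting the sample average over fold $s$, the DeDL estimators are
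$$
\hat\Delta(\boldsymbol a,\boldsymbol b)=\frac1S\sum_{s}\mathbb E_s\hat\psi,\qquad
\hat\Psi(\boldsymbol a,\boldsymbol b)=\frac1S\sum_{s}\mathbb E_s\big(\hat\psi-\hat\Delta(\boldsymbol a,\boldsymbol b)\big)^2 .
$$
The average treatment effect is $\mu(\boldsymbol t)=\Delta(\boldsymbol t,\boldsymbol 0)$, and its estimator is $\hat\mu(\boldsymbol t)=\hat\Delta(\boldsymbol t,\boldsymbol 0)$. Let $\boldsymbol t^*$ maximize $\mu$ and let $\hat{\boldsymbol t}^*$ maximize $\hat\mu$. Put $\tau(\boldsymbol t)=\mu(\boldsymbol t^*)-\mu(\boldsymbol t)$ and $\hat\tau(\boldsymbol t)=\hat\mu(\hat{\boldsymbol t}^*)-\hat\mu(\boldsymbol t)$.

**ASSUMPTION 1.** *Model (1) holds, and there is a constant $M$ such that, for every fold $s$:*

*(i) Each $G(\cdot,\boldsymbol t)$ is twice continuously differentiable, and $|Y|$, $|\boldsymbol\theta^*(\cdot)|$, and $|\hat{\boldsymbol\theta}_s(\cdot)|$ are at most $M$.*

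*(ii) $|\boldsymbol\Lambda(\boldsymbol\theta^*(\boldsymbol x),\boldsymbol x)^{-1}|\le M$ for all $\boldsymbol x$. With probability tending to one, $|\boldsymbol\Lambda(\hat{\boldsymbol\theta}_s(\boldsymbol X_i),\boldsymbol X_i)^{-1}|\le M$ for all $i$ in fold $s$.*

*(iii) $r_s:=\big(\int|\hat{\boldsymbol\theta}_s-\boldsymbol\theta^*|^2\,d\mathbb P_{\boldsymbol X}\big)^{1/2}=o_p(n^{-1/4})$.*

*(iv) $n_s/n\to1/S$.*

**THEOREM 2 (Asymptotic Normality).** *Let Assumption 1 hold and fix $\boldsymbol t\in\mathcal T$.*

*(a) If $\Psi(\boldsymbol t,\boldsymbol 0)>0$, then*
$$
\sqrt n\,\hat\Psi(\boldsymbol t,\boldsymbol 0)^{-1/2}\big(\hat\mu(\boldsymbol t)-\mu(\boldsymbol t)\big)\to_d\mathcal N(0,1).
$$
*(b) If $\boldsymbol t^*$ is unique, then $\mathbb P[\hat{\boldsymbol t}^*=\boldsymbol t^*]\to1$. If also $\Psi(\boldsymbol t^*,\boldsymbol t)>0$, then*
$$
\sqrt n\,\hat\Psi(\hat{\boldsymbol t}^*,\boldsymbol t)^{-1/2}\big(\hat\tau(\boldsymbol t)-\tau(\boldsymbol t)\big)\to_d\mathcal N(0,1).
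$$

The proof is in Appendix A.2.

Conditions (i)–(iii) follow from the hypotheses of Theorem 2 of Ye et al. Their four links are smooth, their Assumption 3 bounds $Y$ and $\boldsymbol\theta^*$, and their networks have bounded outputs. They assume (ii) and (iii) directly. Their Proposition 1(b) gives sufficient conditions for neural networks to attain the rate in (iii). That is a separate result, which we neither use nor reprove.

Two conditions are implicit in their statement and cannot be dropped. The first is positive variance: at $\boldsymbol t=\boldsymbol 0$, for example, the statistic in (a) is $0/0$. Their Lemma 1 assumes $\operatorname{Var}H(\boldsymbol\theta^*(\boldsymbol X))>0$. This implies $\Psi>0$, because $H(\boldsymbol\theta^*(\boldsymbol X))$ is the conditional mean of the true score given $\boldsymbol X$.

The second is balanced folds, which they use in their application. If instead $n_s/n\to\pi_s>0$, the expansion in (6) below gives the limiting variance $\Psi S^{-2}\sum_s\pi_s^{-1}$. For $\Psi>0$, this equals $\Psi$ only when every $\pi_s=1/S$.

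## 4. Conclusion

The approximation theorem of the DeDL framework follows from the linear independence of the functions $1/(1+u^k)$. Under Assumption 1 and positive variance, the inference theorem follows from a Taylor expansion around the fitted parameter.

We leave open how large the parameters in Theorem 1 must be. Bounds on them would help connect approximation with estimation, which works with bounded parameters.

## Appendix A: Technical Details

### A.1. Proof of Theorem 1

**LEMMA 1.** *Let $N\ge1$. Every function $h:\{0,\dots,N-1\}\to\mathbb R$ can be written as $h(k)=\sum_{j=1}^Nc_j\,\sigma(\lambda_jk)$ with real $c_j,\lambda_j$.*

*Proof.* It suffices to show that the vectors $(\sigma(\lambda k))_{k=0}^{N-1}$, $\lambda\in\mathbb R$, span $\mathbb R^N$, since some $N$ of them then form a basis. Let $(a_k)$ be orthogonal to all of them. With $u=e^{-\lambda}$, this says
$$
\sum_{k=0}^{N-1}\frac{a_k}{1+u^k}=0\qquad\text{for all }u>0.
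$$
If $k$ were the least positive index with $a_k\ne0$, the left side would equal $\text{constant}-a_ku^k+O(u^{k+1})$ near $u=0$, and so could not vanish identically. Hence $a_k=0$ for all $k\ge1$, and then $a_0=0$. □

*Proof of Theorem 1.* Call a function $\boldsymbol t\mapsto c\,\sigma(\boldsymbol\beta'\boldsymbol t)$ a *unit*, where $c=0$ is allowed. Any sum $\sum_{\ell=1}^Kc_\ell\,\sigma(\boldsymbol\beta_\ell'\boldsymbol t)$ equals $\mathbb E[G(\boldsymbol\theta(\boldsymbol X),\boldsymbol t)]$ for $\boldsymbol\theta(\boldsymbol x_\ell)=(0,\boldsymbol\beta_\ell',c_\ell/p(\ell))'$. It therefore suffices to approximate $f$ by a sum of at most $K$ units.

**Part (a) (Binary encoding).** The map $\boldsymbol t\mapsto t_1+2t_2+\dots+2^{m-1}t_m$ is a bijection from $\mathcal T$ to $\{0,\dots,2^m-1\}$. By Lemma 1, $f$ is a sum of $2^m$ units, which settles the case $K\ge2^m$. If $K<2^m$, the zero function has error $\|f\|\le2^{m/2}\|f\|/\sqrt K$.

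**Part (b) (Thresholding).** Assume $f\ne0$ and set $\eta=B(f)/K$. Define
$$
W=\{\boldsymbol w:|\hat f(\boldsymbol w)|\ge\eta\sqrt{N_{\boldsymbol w}}\},\qquad g=\sum_{\boldsymbol w\in W}\hat f(\boldsymbol w)\chi_{\boldsymbol w}.
$$
The parity $\chi_{\boldsymbol w}$ is a function of $\boldsymbol w'\boldsymbol t\in\{0,\dots,N_{\boldsymbol w}-1\}$, so by Lemma 1 it is a sum of $N_{\boldsymbol w}$ units. The number of units in $g$ is thus at most
$$
\sum_{\boldsymbol w\in W}N_{\boldsymbol w}\le\frac1\eta\sum_{\boldsymbol w\in W}|\hat f(\boldsymbol w)|\sqrt{N_{\boldsymbol w}}\le K.
$$
By orthonormality,
$$
\|f-g\|^2=\sum_{\boldsymbol w\notin W}\hat f(\boldsymbol w)^2\le\eta\sum_{\boldsymbol w\notin W}|\hat f(\boldsymbol w)|\sqrt{N_{\boldsymbol w}}\le\frac{B(f)^2}{K}.\qquad\square
$$

### A.2. Proof of Theorem 2

Fix $\boldsymbol a,\boldsymbol b$ and drop them from the notation. Call $\boldsymbol v$ *admissible at* $\boldsymbol x$ if $|\boldsymbol v|\le M$ and $\boldsymbol\Lambda(\boldsymbol v,\boldsymbol x)$ has an inverse of norm at most $M$. By Assumption 1, $\boldsymbol\theta^*(\boldsymbol x)$ is admissible at $\boldsymbol x$.

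**LEMMA 2.** *Under Assumption 1, there is a constant $C$, depending only on $G$ and $M$, with the following property. Let $\boldsymbol z=(y,\boldsymbol x,\boldsymbol t)$ with $|y|\le M$, let $\boldsymbol v$ be admissible at $\boldsymbol x$, and put $\boldsymbol v^*=\boldsymbol\theta^*(\boldsymbol x)$. Then*
$$
|\psi(\boldsymbol z,\boldsymbol v)|\le C,\qquad|\psi(\boldsymbol z,\boldsymbol v)-\psi(\boldsymbol z,\boldsymbol v^*)|\le C|\boldsymbol v-\boldsymbol v^*|, \tag{3}
$$
$$
\big|\mathbb E[\psi(\boldsymbol Z,\boldsymbol v)\mid\boldsymbol X=\boldsymbol x]-H(\boldsymbol v^*)\big|\le C|\boldsymbol v-\boldsymbol v^*|^2. \tag{4}
$$

*Proof.* On the ball $|\boldsymbol v|\le M$, the functions $G$, $G_{\boldsymbol\theta}$, $H$, $H_{\boldsymbol\theta}$, and $\boldsymbol\Lambda$ are bounded and Lipschitz in $\boldsymbol v$, uniformly in $\boldsymbol x$ and $\boldsymbol t$. The same holds for $\boldsymbol\Lambda^{-1}$ on admissible points, because $\boldsymbol P^{-1}-\boldsymbol Q^{-1}=\boldsymbol P^{-1}(\boldsymbol Q-\boldsymbol P)\boldsymbol Q^{-1}$. Sums and products of bounded Lipschitz functions are bounded and Lipschitz. This proves (3) and shows that $\alpha$ is bounded.

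The definitions of $\alpha$ and $\boldsymbol\Lambda$ give, at every admissible $\boldsymbol v$, the identity
$$
\mathbb E\big[\alpha(\boldsymbol v,\boldsymbol x,\boldsymbol T)\,G_{\boldsymbol\theta}(\boldsymbol v,\boldsymbol T)'\mid\boldsymbol X=\boldsymbol x\big]=H_{\boldsymbol\theta}(\boldsymbol v)'.
$$
Using (1), this identity, and Taylor's theorem at $\boldsymbol v$ for $G$ and then for $H$, we get
$$
\begin{aligned}
\mathbb E[\psi(\boldsymbol Z,\boldsymbol v)\mid\boldsymbol X=\boldsymbol x]
&=H(\boldsymbol v)+\mathbb E\big[\alpha(\boldsymbol v,\boldsymbol x,\boldsymbol T)\big(G(\boldsymbol v^*,\boldsymbol T)-G(\boldsymbol v,\boldsymbol T)\big)\mid\boldsymbol X=\boldsymbol x\big]\\
&=H(\boldsymbol v)+H_{\boldsymbol\theta}(\boldsymbol v)'(\boldsymbol v^*-\boldsymbol v)+O(|\boldsymbol v^*-\boldsymbol v|^2)\\
&=H(\boldsymbol v^*)+O(|\boldsymbol v^*-\boldsymbol v|^2).
\end{aligned}
$$
The remainders are uniform, since $\alpha$ is bounded and the second derivatives of $G$ are bounded on the ball. □

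*Proof of Theorem 2.* Wherever $\hat{\boldsymbol\theta}_s(\boldsymbol x)$ is not admissible at $\boldsymbol x$, replace it by $\boldsymbol\theta^*(\boldsymbol x)$. The new function is still independent of fold $s$, and $r_s$ does not increase. By Assumption 1(ii), all the estimators are unchanged with probability tending to one. We may therefore assume admissibility everywhere.

**Step 1 (Replacing the fitted score).** Put $\psi_i^*=\psi(\boldsymbol Z_i,\boldsymbol\theta^*(\boldsymbol X_i))$ and $D_i=\hat\psi_i-\psi_i^*$. By (1), the $\psi_i^*$ have mean $\Delta$. Given $\hat{\boldsymbol\theta}_s$, the $D_i$ in fold $s$ are i.i.d. Their conditional mean is at most $Cr_s^2$ in absolute value by (4), and their conditional second moment is at most $C^2r_s^2$ by (3). Hence
$$
\mathbb E\big[\,n_s(\mathbb E_sD)^2+\mathbb E_s|D|\;\big|\;\hat{\boldsymbol\theta}_s\big]\le C^2n_sr_s^4+C^2r_s^2+Cr_s=o_p(1).
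$$
For $V\ge0$, Markov's inequality gives $\mathbb P[V>\varepsilon]\le\mathbb E\min\{1,\mathbb E[V\mid\hat{\boldsymbol\theta}_s]/\varepsilon\}$. By bounded convergence and Assumption 1(iv),
$$
\sqrt n\,\mathbb E_sD\to_p0,\qquad\mathbb E_s|D|\to_p0. \tag{5}
$$

**Step 2 (Normality).** The averages $\mathbb E_s\psi^*$ are independent across folds. By (5), the central limit theorem in each fold, and $n/n_s\to S$,
$$
\sqrt n(\hat\Delta-\Delta)=\frac1S\sum_{s}\sqrt{\frac n{n_s}}\;\sqrt{n_s}\,(\mathbb E_s\psi^*-\Delta)+o_p(1)\to_d\mathcal N(0,\Psi). \tag{6}
$$
In particular $\hat\Delta\to_p\Delta$, even if $\Psi=0$. Since all scores are bounded by $C$,
$$
\big|(\hat\psi_i-\hat\Delta)^2-(\psi_i^*-\Delta)^2\big|\le4C\big(|D_i|+|\hat\Delta-\Delta|\big).
$$
Averaging, and using (5) and the law of large numbers, gives $\hat\Psi\to_p\Psi$. If $\Psi>0$, Slutsky's theorem yields $\sqrt n\,\hat\Psi^{-1/2}(\hat\Delta-\Delta)\to_d\mathcal N(0,1)$. The choice $(\boldsymbol a,\boldsymbol b)=(\boldsymbol t,\boldsymbol 0)$ proves part (a).

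**Step 3 (The best treatment).** By Step 2, $\hat\mu\to_p\mu$ at every point of the finite set $\mathcal T$. If $\boldsymbol t^*$ is unique, it follows that $\mathbb P[\hat{\boldsymbol t}^*=\boldsymbol t^*]\to1$. The score is linear in $H$, so $\hat\Delta(\boldsymbol a,\boldsymbol b)=\hat\mu(\boldsymbol a)-\hat\mu(\boldsymbol b)$. On the event $\hat{\boldsymbol t}^*=\boldsymbol t^*$, the statistic in part (b) therefore equals the statistic of Step 2 for the pair $(\boldsymbol t^*,\boldsymbol t)$. It thus has the same limit. □
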